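# Bayesian transitions bracketed by clean transitions: a two-sided comparison for abelian spins, and quasi-long-range order on the 2D Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy bond measurements of a spin configuration define a frustrated, disordered conditioned ensemble. We prove that for abelian spins its Edwards–Anderson correlators are controlled from both sides by a ferromagnet without disorder. For Gaussian measurements with signal-to-noise ratio $\lambda$ and a uniform prior, on any finite graph or hypergraph, they lie between the clean correlators at couplings $\lambda/4$ and $\lambda$. Both constants are optimal. The lower bound holds for every prior, and has versions for phase noise and for discrete symmetric noise. It implies that the two-dimensional XY and Villain models with weak random phase shifts have power-law disorder-averaged correlations on the Nishimori line. It also gives a converse to the information–percolation bound for Ising spins, and a weight-enumerator bound for decoding any stabilizer code under depolarizing noise. For the critical Ising model on $\mathbb Z^d$, $d\ge2$, it places the Gaussian measurement threshold in $[J_c/2,\,2J_c]$. We do not prove the predicted value $J_c/2$.

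## I. Introduction

Suppose that a ferromagnet orders on some lattice. Can a spin configuration on that lattice then be reconstructed, at long distances, from noisy measurements of its bonds? The second problem looks much harder than the first. For a uniform prior it is a spin glass on the Nishimori line [3], with frustrated couplings and a quenched average. It includes group synchronization [9] and the decoding of topological codes [4].

General comparison theorems exist in the negative direction. Reconstruction fails if an associated percolation process is subcritical [5], and random phases can only lower XY correlations [6]. Proofs that reconstruction *succeeds* have relied on geometry: contour counting [4,7], tree structure [8], multiscale schemes, or families of paths that rarely intersect [9,10].

Wiese, Das and Nahum [1], and independently Patil *et al.* [2], found an exact link between an inference problem and a clean model. Measure an Ising model of coupling $J$ with Gaussian noise, at strength $\Gamma=J/2$. Its replica symmetry is then enlarged, and the overlap between the true configuration and a posterior sample is itself a clean Ising configuration. Related identities appear in [13,14]. This link requires a prior that is tuned to the noise.

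We show that the tuning can be removed, because the observer can simulate the clean ferromagnet. For a uniform prior, the Ising case of the result is

$$
\langle S_xS_y\rangle_{J=\Gamma/2}\;\le\;\mathbb E\langle S_xS_y\rangle_M^2\;\le\;\langle S_xS_y\rangle_{J=2\Gamma}
\tag{1}
$$

on every finite graph. The left inequality is our main result. It extends to arbitrary priors, to clock and XY spins, and to multi-spin measurements (Theorem 1). It compares correlators pointwise, so it transfers critical phases as well as ordered ones. We draw four consequences.

First, for the critical Ising problem of [1] we prove $J_c/2\le\Gamma_c\le 2J_c$ in every dimension $d\ge2$. The lower end comes from the identity of [1,2]. We also extend that identity to an inequality between the strengths $\Gamma$ and $J^2/4\Gamma$.

Second, the $\pm J$ Ising model on an infinite, connected, locally finite graph orders somewhere on the Nishimori line if and only if bond percolation on the graph has $p_c<1$.

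Third, quasi-long-range order survives weak random phase shifts in two dimensions, on the Nishimori line. This phase was predicted long ago [15], and its existence was later questioned [16]. We know of no earlier proof. The method of [9,10] for continuous spins needs $d\ge3$.

Finally, every stabilizer code under depolarizing noise can be decoded with success probability at least a ratio of two weight enumerators.

The closest precedents that we know for the lower bound concern recovery of an *entire* codeword. The Gaussian decoding radius of a Euclidean lattice is fixed within a factor of two by its theta series [11]. Erasure decoding of a linear code with sufficiently large distance implies decoding of errors [12]. Neither applies to spin systems, where a positive density of local errors is unavoidable.

### Overview of the argument

Take Ising bonds that are misreported with probability $p$. The observer draws an independent clean Ising configuration $\Phi$, with $e^{-2J}=2\sqrt{p(1-p)}$, and overwrites the data on its domain walls with fair coin flips.

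Given only the damaged data, the true configuration $S$ and the configuration $S\Phi$ turn out to be independent and identically distributed. Their overlap is $\Phi$. So the Edwards–Anderson correlator of the damaged data *equals* the clean correlator, and the undamaged data can only do better.

Section II states the theorem and Sec. III proves it. Sections IV–VI give the consequences.

## II. Measuring abelian spin systems

### A. Setup

Configurations $\theta$ form a compact metrizable abelian group $X$, written additively. "Uniform" refers to its Haar probability measure. There is a finite set $E$ of bonds. Each bond $e$ is a continuous homomorphism $\theta\mapsto\theta_e$ into a group $\mathbb G$, which is either $\mathbb T=\mathbb R/2\pi\mathbb Z$ or a finite abelian group.

For XY spins on a graph with vertex set $V$, we have $X=\mathbb T^V$ and $\theta_{xy}=\theta_x-\theta_y$. Ising spins $S_x=e^{i\theta_x}$ have $X=\{0,\pi\}^V$. In a gauge theory the "bonds" are plaquettes. For a code, $X$ is a subgroup of $\mathbb G^E$.

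The true configuration is drawn from a known prior. Given $\theta$, the bonds are measured independently, with outcomes $M=\{M_e\}$. For a character $\chi$ of $X$, such as $S_xS_y$ or a Wilson loop, the Edwards–Anderson correlator is

$$
Q(\chi)=\mathbb E\,|\langle\chi\rangle_M|^2,\qquad \langle\chi\rangle_M=\mathbb E[\chi(\theta)\mid M].
$$

We will repeatedly use *data processing*: $Q(\chi)$ cannot increase if the data are replaced by a function of the data and of independent randomness. This is Jensen's inequality for conditional expectations.

A clean model with positive bond weights $w_e$ has expectation values

$$
\langle F\rangle_w=\frac1Z\int_X F(\Phi)\prod_e w_e(\Phi_e)\,d\Phi .
$$

### B. Measurement protocols and their clean partners

We consider three protocols. All parameters may depend on the bond.

**(G) Gaussian noise.** Here $M_e=e^{i\theta_e}+\lambda_e^{-1/2}\xi_e$, where $\xi_e$ is a standard Gaussian vector in $\mathbb R^2=\mathbb C$. The clean model $\langle\cdot\rangle_J$ has $w_e(\phi)=e^{J_e\cos\phi}$. For Ising spins the imaginary part of $M_e$ is pure noise, and this is the protocol of [1] with $\lambda=2\Gamma$.

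**(V) Phase noise.** Here $M_e=\theta_e+\lambda_e^{-1/2}\xi_e \pmod{2\pi}$, where $\xi_e$ is a real standard Gaussian. The noise density is

$$
v_\lambda(\phi)=\sqrt{\frac{\lambda}{2\pi}}\sum_{n\in\mathbb Z}e^{-\lambda(\phi+2\pi n)^2/2}.
$$

The clean model $\langle\cdot\rangle_J$ is the Villain model, with $w_e=v_{J_e}$.

**(P) Symmetric discrete noise.** The group $\mathbb G$ has order $q\ge2$. The outcome $M_e$ equals $\theta_e$ with probability $p_0=1-p$, and equals each other value with probability $p_1=p/(q-1)$. We assume $0<p_1<p_0$. The clean model $\langle\cdot\rangle_z$ has Potts weights

$$
w(0)=1,\qquad w(\phi)=z:=2\sqrt{p_0p_1}+(q-2)p_1\quad(\phi\ne0).
\tag{2}
$$

Note that $z<p_0+(q-1)p_1=1$.

### C. The comparison theorem

**Theorem 1.** *Let $X$ and the bonds be as in Sec. II A, and let $\chi$ be any character of $X$.*

*(a) For every prior,*

$$
Q(\chi)\ge\langle\chi\rangle_{J=\lambda/4}\ \text{ in protocols (G) and (V)},\qquad
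Q(\chi)\ge\langle\chi\rangle_z\ \text{ in protocol (P)}.
$$

*(b) For the uniform prior,*

$$
Q(\chi)\le\langle\chi\rangle_{J=\lambda}\ \text{ in protocols (G) and (V)}.
$$

*(c) In protocol (G), the constant $1/4$ in (a) cannot be increased and the constant $1$ in (b) cannot be decreased, even for Ising spins.*

For Ising spins on graphs, (b) also follows from the stronger bound of [5].

## III. Proof of the comparison

### A. Two replicas sharing one measurement record

Suppose that each bond weight has a nonnegative "square root" $f_e$, meaning that

$$
w_e(a-b)=\int f_e(g,a)f_e(g,b)\,dg\qquad(a,b\in\mathbb G).
\tag{3}
$$

The integral may be a sum, and constant factors in $w_e$ do not matter. Then

$$
P_e(g\mid a,b)=\frac{f_e(g,a)f_e(g,b)}{w_e(a-b)}
$$

is a probability density in $g$. We call it the *pair channel*.

**Lemma 1.** *Draw $\theta$ uniformly, and draw $\Phi$ independently from the clean model $w$. Put $\theta'=\theta-\Phi$. Given these, draw the $g_e$ independently from $P_e(\cdot\mid\theta_e,\theta'_e)$. Then $\theta$ and $\theta'$ are independent and identically distributed given $g$, and*

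$$
\mathbb E\,\big|\mathbb E[\chi(\theta)\mid g]\big|^2
=\mathbb E\,\big|\mathbb E[\chi(\theta)\mid g,\theta']\big|^2
=\langle\chi\rangle_w .
\tag{4}
$$

*Proof.* The map $(\theta,\Phi)\mapsto(\theta,\theta')$ preserves Haar measure on $X\times X$. So $(\theta,\theta',g)$ has density

$$
\frac1Z\prod_e w_e(\theta_e-\theta'_e)\,P_e(g_e\mid\theta_e,\theta'_e)
=\frac1Z\prod_e f_e(g_e,\theta_e)\prod_e f_e(g_e,\theta'_e).
$$

This proves the first assertion, and with it the first equality in (4). Set $m(g)=\mathbb E[\chi(\theta)\mid g]$. Since $\chi(\Phi)=\chi(\theta)\overline{\chi(\theta')}$, we get $\mathbb E[\chi(\Phi)\mid g]=|m(g)|^2$. Averaging over $g$ gives (4). ∎

For Ising spins with Gaussian noise, Lemma 1 is the enlarged symmetry of [1,2], written without a replica limit. The new step is to compare the artificial record $g$ with a real record $M$.

### B. The three pair channels

We drop the bond index and write $\phi=a-b$.

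*Protocol (G).* Take $f(g,a)=\exp(-J|g-e^{ia}|^2)$ with $g\in\mathbb C$. The identity

$$
|g-u|^2+|g-u'|^2=2\Big|g-\frac{u+u'}2\Big|^2+\frac12|u-u'|^2
\tag{5}
$$

shows that (3) holds with $w(\phi)\propto e^{J\cos\phi}$. It also shows that the pair channel is

$$
g=\frac{e^{ia}+e^{ib}}2+(4J)^{-1/2}\xi .
\tag{6}
$$

*Protocol (V).* Take $f(g,a)=v_{2J}(g-a)$ with $g\in\mathbb T$. Applying (5) to each term of the double sum gives

$$
v_{2J}(g-a)\,v_{2J}(g-b)=\sum_{t\in\phi+2\pi\mathbb Z}\sqrt{\frac{J}{2\pi}}\,e^{-Jt^2/2}\;v_{4J}\Big(g-a+\frac t2\Big).
$$

Hence (3) holds with $w=v_J$. The pair channel is

$$
g=a-\frac t2+(4J)^{-1/2}\xi \pmod{2\pi},
\tag{7}
$$

where $t\in\phi+2\pi\mathbb Z$ is drawn with probability proportional to $e^{-Jt^2/2}$.

*Protocol (P).* Let $\nu(u)=(p_0-p_1)\delta_{u,0}+p_1$ be the noise law, and take $f(g,a)=\sqrt{\nu(g-a)}$. Then (3) holds with the weights (2). In the pair channel, $g-a$ has law

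$$
r_\phi(u)=\frac{\sqrt{\nu(u)\,\nu(u+\phi)}}{w(\phi)} .
$$

We have $r_\phi\ge p_1$, because $\nu\ge p_1$ and $w\le1$. Also $1-qp_1=p_0-p_1$. Therefore

$$
\kappa_\phi:=\frac{r_\phi-p_1}{p_0-p_1}\ \text{ is a probability law on }\mathbb G,\qquad\text{and}\qquad \nu*\kappa_\phi=r_\phi .
\tag{8}
$$

### C. Lower bound

Assume first that the prior is uniform. In protocols (G) and (V), set $J=\lambda/4$.

The observer draws $\Phi$ from the clean model, independently of $(\theta,M)$. On each bond, using fresh randomness, the observer then forms

$$
g_e=\begin{cases}
c_eM_e+\sqrt{(1-|c_e|^2)/\lambda_e}\;\xi'_e & \text{in (G)},\\[2pt]
M_e-t_e/2 & \text{in (V)},\\[2pt]
M_e+u_e & \text{in (P)}.
\end{cases}
\tag{9}
$$

In (G), $c_e=(1+e^{-i\Phi_e})/2$, so $|c_e|\le1$, and $\xi'_e$ is a standard Gaussian vector. In (V), $t_e$ is drawn as in (7) with $\phi=\Phi_e$. In (P), $u_e$ has law $\kappa_{\Phi_e}$. None of these operations uses $\theta$.

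Put $\theta'=\theta-\Phi$ and condition on $(\theta,\Phi)$. The $g_e$ are then independent, and each has the law $P_e(\cdot\mid\theta_e,\theta'_e)$:

- In (G), $g_e$ is Gaussian with mean $c_ee^{i\theta_e}=(e^{i\theta_e}+e^{i\theta'_e})/2$ and covariance $\lambda_e^{-1}$ times the identity. This is (6).
- In (V), the claim is (7).
- In (P), the claim is (8).

So Lemma 1 applies. By data processing,

$$
Q(\chi)\ge\mathbb E\,\big|\mathbb E[\chi(\theta)\mid g]\big|^2=\langle\chi\rangle_w .
$$

Now let the prior be arbitrary. Draw an independent uniform $\psi\in X$. Set $\tilde M_e=e^{i\psi_e}M_e$ in (G), and $\tilde M_e=M_e+\psi_e$ in (V) and (P). Then $\theta+\psi$ is uniform, and $\tilde M$ is a measurement of it by the same protocol. Since $|\chi(\psi)|=1$,

$$
Q(\chi)=\mathbb E\,\big|\mathbb E[\chi(\theta+\psi)\mid M,\psi]\big|^2
\ge\mathbb E\,\big|\mathbb E[\chi(\theta+\psi)\mid\tilde M]\big|^2\ge\langle\chi\rangle_w .
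$$

This proves (a).

### D. Upper bound

Start from the ensemble of Lemma 1 with $J=\lambda$. Define

$$
M_e=2g_e-e^{i\theta'_e}\ \text{ in (G)},\qquad M_e=2g_e-\theta'_e \pmod{2\pi}\ \text{ in (V)}.
$$

By (6) and (7), these equal $e^{i\theta_e}+\lambda_e^{-1/2}\xi_e$ and $\theta_e+\lambda_e^{-1/2}\xi_e$ respectively. So $(\theta,M)$ has the law of the measurement problem with uniform prior.

The record $M$ is a function of $(g,\theta')$. Data processing and (4) give $Q(\chi)\le\langle\chi\rangle_{J=\lambda}$. This proves (b).

### E. Optimality of the constants

Take two Ising spins joined by one bond, with a uniform prior. The clean correlator is $\tanh J$, and $Q=\mathbb E\tanh^2(\lambda+\sqrt\lambda\,\xi)$ for a real standard Gaussian $\xi$.

As $\lambda\to0$, we have $Q=\lambda+O(\lambda^2)$. A bound $Q\le\tanh(c\lambda)$ valid for all $\lambda$ therefore needs $c\ge1$.

As $\lambda\to\infty$,

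$$
1-Q\ge1-\mathbb E\,|\langle S_xS_y\rangle_M|=2\,\mathbb P(\xi>\sqrt\lambda)=e^{-\lambda/2+o(\lambda)} .
$$

On the other hand $1-\tanh(c\lambda)\le2e^{-2c\lambda}$. A bound $Q\ge\tanh(c\lambda)$ valid for all $\lambda$ therefore needs $c\le1/4$. This completes the proof of Theorem 1. ∎

### F. Non-abelian spins

The upper bound does not need commutativity. Let the spins $s_x$ on a finite graph be independent and uniform in a compact group of orthogonal matrices. Measure $s_{xy}=s_x^Ts_y$ with independent Gaussian noise of variance $1/\lambda_{xy}$ in each entry. Then, in the Frobenius norm,

$$
\mathbb E\,\|\langle s_x^Ts_y\rangle_M\|^2\le\langle\operatorname{tr}U_x^TU_y\rangle ,
\tag{10}
$$

where $U$ has the clean weight $\exp\sum_{xy}\lambda_{xy}\operatorname{tr}U_x^TU_y$.

To prove this, draw $U$ independently of $s$ and put $s'_x=U_x^Ts_x$. Then $\operatorname{tr}(s_{xy}^Ts'_{xy})=\operatorname{tr}U_x^TU_y$ for every pair of sites. Let $g_e=(s_e+s'_e)/2+(4\lambda_e)^{-1/2}\xi_e$. By (5), $s$ and $s'$ are independent and identically distributed given $g$. So the right side of (10) equals $\mathbb E\|\mathbb E[s_{xy}\mid g,s']\|^2$. Finally, $M=2g-s'$ is a function of $(g,s')$.

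The lower bound does use commutativity. In (9) we needed $\theta'_e$ to be determined by $\theta_e$ and $\Phi_e$.

## IV. Ising models and $\mathbb Z_2$ gauge theory

### A. A duality between weak and strong measurement

Giving the two replicas unequal amplitudes yields a statement about thermal priors.

**Theorem 2.** *In protocol (G), let the prior be the clean model with couplings $J_e>0$. Let $Q_\lambda$ and $Q_{\lambda^*}$ refer to measurement strengths with $\lambda_e\lambda^*_e=J_e^2$. Then*

$$
Q_\lambda(\chi)\,Q_{\lambda^*}(\chi)\ge\langle\chi\rangle_J^2 .
\tag{11}
$$

*At the self-dual point $\lambda=J$ we recover the identity $Q_J(\chi)=\langle\chi\rangle_J$ of [1,2].*

*Proof.* Draw $\theta,\Phi,\theta'$ as in Lemma 1, and put

$$
g_e=\sqrt{\lambda_e}\,e^{i\theta_e}+\sqrt{\lambda^*_e}\,e^{i\theta'_e}+\xi_e .
$$

In the Gaussian density of $g_e$, the only factor coupling $\theta$ to $\theta'$ is $e^{-J_e\cos(\theta_e-\theta'_e)}$. It cancels the clean weight, so $\theta$ and $\theta'$ are independent given $g$. Let $m$ and $m'$ be the conditional means of $\chi(\theta)$ and $\chi(\theta')$. Then $\langle\chi\rangle_J=\mathbb E[m\,\overline{m'}]$.

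Knowing $(g,\theta')$ is equivalent to knowing $\theta'$ and

$$
M_e=\lambda_e^{-1/2}\big(e^{-i\theta'_e}g_e-\sqrt{\lambda_e^*}\big)=e^{i\Phi_e}+\lambda_e^{-1/2}e^{-i\theta'_e}\xi_e .
$$

This is a measurement of $\Phi$ of strength $\lambda$, and $(\Phi,M)$ is independent of $\theta'$. Hence

$$
\mathbb E[\chi(\Phi)\mid M]=\mathbb E[\chi(\Phi)\mid g,\theta']=m\,\overline{\chi(\theta')},
$$

which gives $Q_\lambda=\mathbb E|m|^2$. Exchanging the replicas, and using that $-\Phi$ has the law of $\Phi$, gives $Q_{\lambda^*}=\mathbb E|m'|^2$. The Cauchy–Schwarz inequality yields (11). If $\lambda=\lambda^*$, then $m=m'$. ∎

### B. The threshold on the hypercubic lattice

Consider the nearest-neighbor Ising model on $\mathbb Z^d$ in its infinite-volume free state. Measure every bond with Gaussian noise of strength $\Gamma=\lambda/2$.

We use two known facts about the clean free state for $d\ge2$. Its two-point function tends to zero at $J_c$ [19], and is bounded away from zero for $J>J_c$ [20].

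**Theorem 3.** *Let $d\ge2$. If $\Gamma>2J_c$, then $\inf_xQ(S_0S_x)>0$ at every temperature. If the prior has $J=J_c$ or $J=0$, and $\Gamma\le J_c/2$, then $Q(S_0S_x)\to0$ as $|x|\to\infty$. For these two priors the threshold therefore satisfies*

$$
J_c/2\le\Gamma_c\le2J_c .
$$

*Proof.* Let $Q^\Lambda$ be the correlator obtained by keeping only the measurements inside a box $\Lambda$ containing $0$ and $x$. By martingale convergence, $Q^\Lambda\uparrow Q$.

Apply Theorem 1(a), taking as prior the marginal law of the spins in $\Lambda$. This gives $Q^\Lambda\ge\langle S_0S_x\rangle_{\Lambda,\,\Gamma/2}$, with free boundary conditions. Letting $\Lambda\uparrow\mathbb Z^d$ proves the first claim.

For the second claim, note that $Q^\Lambda$ is a continuous function of the marginal law on $\Lambda$. It is therefore the limit of the same quantity for free-boundary priors on boxes $\Lambda'\uparrow\mathbb Z^d$. That quantity can only increase if we measure all bonds of $\Lambda'$ at strength $\lambda=J_c$. The result is at most $\langle S_0S_x\rangle_{\Lambda',J_c}$, by Theorem 2 if $J=J_c$ and by Theorem 1(b) if $J=0$. Hence $Q\le\langle S_0S_x\rangle_{J_c}$, which tends to zero. ∎

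The value predicted in [1,2] for the critical prior is the lower end of this window. Theorem 2 gives a sufficient condition for it. If $Q(S_0S_x)\le C\langle S_0S_x\rangle^2_{J_c}$ for all $x$ at strength $\Gamma$, then $Q(S_0S_x)\ge1/C$ at strength $J_c^2/4\Gamma$. In high dimensions this scaling is expected for every $\Gamma<J_c/2$ [1], but we have not proved it.

Theorem 1(a) applies equally to plaquette measurements of strength $\Gamma_K$ in Wegner's gauge theory. For any prior and any Wilson loop $W$, it gives $\mathbb E\langle W\rangle_M^2\ge\langle W\rangle_{K=\Gamma_K/2}$. A perimeter law in the clean pure gauge theory at coupling $\Gamma_K/2$ thus implies one for the conditioned ensemble.

### C. Arbitrary graphs

Write $\mathbb P_\rho$ for bond percolation with parameter $\rho$.

**Corollary 4.** *On any finite graph, take uniform Ising spins and misreport each bond with probability $p\in(0,\tfrac12)$. With $z=2\sqrt{p(1-p)}$,*

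$$
\mathbb P_{\frac{1-z}{1+z}}(x\leftrightarrow y)\;\le\;Q(S_xS_y)\;\le\;\mathbb P_{(1-2p)^2}(x\leftrightarrow y).
\tag{12}
$$

*Proof.* The right inequality is the theorem of [5]. By Theorem 1(a), $Q$ is at least the clean correlator with $e^{-2J}=z$. That correlator is the connection probability in the random-cluster model with edge parameter $1-z$ and cluster weight $2$. This model dominates percolation with parameter $(1-z)/(1+z)$ [20]. ∎

Take $y$ to be the wired exterior of a large ball in an infinite, connected, locally finite graph. Then $Q(S_xS_y)$ is the averaged magnetization of the $\pm J$ model on the Nishimori line, with plus boundary conditions [3]. Both percolation parameters in (12) are less than $1$, and both tend to $1$ as $p\to0$. So the magnetization survives the infinite-volume limit for some $p>0$ exactly when $p_c<1$.

## V. Random phase shifts in two dimensions

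Let $\nu$ be a positive, even probability density on $\mathbb T$. On a box $\Lambda\subset\mathbb Z^2$, draw independent phase shifts $A_e$ with density $\nu$. The random-phase model on the Nishimori line, with free boundary conditions, has Gibbs weight

$$
\prod_{e=xy}\nu(A_e-\vartheta_x+\vartheta_y).
\tag{13}
$$

The choice $\nu\propto e^{\lambda\cos(\cdot)}$ is the disordered XY model of [10]. The choice $\nu=v_\lambda$ is the Villain model with Gaussian phase shifts of variance $1/\lambda$.

Suppose that a uniform $\theta$ is measured through $M_e=\theta_e+A_e$. Then (13) is the law of a posterior sample minus $\theta$. With $\chi=e^{i(\theta_0-\theta_x)}$, it follows that

$$
\mathbb E\langle\cos(\vartheta_0-\vartheta_x)\rangle_A
=\operatorname{Re}\,\mathbb E\big[\langle\chi\rangle_M\,\overline{\chi(\theta)}\big]=Q(\chi).
\tag{14}
$$

By data processing this increases with $\Lambda$. Call the limit $C_\nu(x)$.

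**Theorem 5.** *Let $\nu=v_\lambda$ or $\nu\propto e^{\lambda\cos(\cdot)}$. For every $\eta>0$ there is $\lambda_0$ such that, for each $\lambda\ge\lambda_0$, there are $c,C,\eta'>0$ with*

$$
c\,(1+|x|)^{-\eta}\le C_\nu(x)\le C\,(1+|x|)^{-\eta'}\qquad(x\in\mathbb Z^2).
$$

The new part is the lower bound. The proof uses three known results.

1. For every $\eta>0$ and all sufficiently large $J$, the infinite-volume two-point function of the clean Villain model is at least $c(1+|x|)^{-\eta}$ (Fröhlich and Spencer [17]).
2. At every finite coupling, the clean XY and Villain two-point functions are bounded above by a negative power of the distance [17,18].
3. Phase shifts cannot increase the XY two-point function [6]; see also the appendix of [10].

*Proof.* For $\nu=v_\lambda$, Theorem 1 and (14) place $C_\nu(x)$ between the clean Villain correlators at couplings $\lambda/4$ and $\lambda$. Results 1 and 2 finish this case.

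For $\nu\propto e^{\lambda\cos(\cdot)}$, the upper bound follows from results 2 and 3. For the lower bound, fix $\lambda'$ for which the Villain case holds with exponent $\eta$. We show that, for large $\lambda$, extra noise turns $\nu$ into $v_{\lambda'}$.

The Fourier coefficients of $\nu$ are the Bessel ratios $I_{|n|}(\lambda)/I_0(\lambda)$. Define

$$
\kappa_\lambda(a)=\frac1{2\pi}\sum_{n\in\mathbb Z}e^{-n^2/2\lambda'}\,\frac{I_0(\lambda)}{I_{|n|}(\lambda)}\,e^{ina}.
$$

The numbers $I_n(\lambda)$ are positive and decreasing in $n\ge0$, and they satisfy $I_{n-1}=I_{n+1}+(2n/\lambda)I_n$. Hence

$$
1\le\frac{I_0(\lambda)}{I_n(\lambda)}\le\prod_{k=1}^n\Big(1+\frac{2k}\lambda\Big)\le e^{2n^2/\lambda}.
$$

For $\lambda\ge8\lambda'$, the terms of the series are thus bounded by $e^{-n^2/4\lambda'}$. So $\kappa_\lambda$ is a real continuous function with integral $1$, and $\nu*\kappa_\lambda=v_{\lambda'}$.

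By dominated convergence, $\kappa_\lambda\to v_{\lambda'}$ uniformly as $\lambda\to\infty$. Since $v_{\lambda'}$ is strictly positive, $\kappa_\lambda$ is a probability density for all large $\lambda$.

Add to each $M_e$ an independent angle with density $\kappa_\lambda$. This produces protocol (V) at strength $\lambda'$. Data processing gives $C_\nu(x)\ge C_{v_{\lambda'}}(x)$. ∎

For small $\lambda$ the correlations decay exponentially, by a high-temperature expansion (cf. [10]). Both models therefore have a phase transition along the Nishimori line.

The factor of four also matches the nonrigorous renormalization-group picture [15]. At small vortex fugacity, the predicted critical disorder variance is $\pi/8$, while the clean transition temperature is $\pi/2$.

## VI. Error correction

Let $X_0\subset X\subset\mathbb G^E$ be subgroups, with $\mathbb G$ finite. For a subgroup $Y$ put $W_Y(z)=\sum_{\theta\in Y}z^{|\theta|}$, where $|\theta|$ counts the nonzero coordinates.

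**Corollary 6.** *Measure a uniform $\theta\in X$ by protocol (P), and let $z$ be given by (2). The optimal decoder identifies the coset $\theta+X_0$ with probability at least*

$$
W_{X_0}(z)\,/\,W_X(z).
\tag{15}
$$

*Proof.* Average the inequality of Theorem 1(a) over all characters of $X/X_0$. The clean side becomes the probability that $\Phi\in X_0$, which is (15). By Parseval's identity, the other side becomes $\mathbb E\sum_hP(h\mid M)^2$, where $h$ runs over the cosets. This is at most $\mathbb E\max_hP(h\mid M)$, the optimal success probability. ∎

This is also a statement about syndrome decoding. The syndrome of an error $A$ determines the coset $A+X$. Pick $M$ uniformly in that coset. Then $\theta=M-A$ is uniform in $X$ and independent of $A$, and finding $\theta+X_0$ is the same as finding $A+X_0$.

For a stabilizer code with depolarizing rate $0<p<3/4$, take $\mathbb G=\mathbb Z_2^2$. Let $X$ be the normalizer and $X_0$ the stabilizer, with phases dropped. Then (15) is the ratio of the Shor–Laflamme enumerators [23] at $z=2\sqrt{p(1-p)/3}+2p/3$.

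The usual union bound on the failure probability is $W_X-W_{X_0}$. Corollary 6 divides it by $W_X$. For topological codes this factor is exponentially large in the volume.

As an example, take bit-flip errors in the toric code on an $L\times L$ torus. Here $q=2$, $X$ consists of the even subgraphs, and $X_0$ of the homologically trivial ones. Write $z=\tanh J$.

An even subgraph drawn with weight $z^{|\theta|}$ can be realized inside the random-cluster configuration of the Ising model at coupling $J$ [21]. Nontrivial homology requires a cluster of radius at least $\lfloor L/3\rfloor$. For $J<J_c$, the probability of such a cluster at a given site is at most $e^{-cL}$, even with wired boundary conditions [22].

Since $\tanh J_c=\sqrt2-1$, the optimal failure probability is exponentially small in $L$ whenever

$$
p<\tfrac12\Big(1-\sqrt{2\sqrt2-2}\Big)=0.0449\ldots
$$

Path counting gives $0.0373$ [4]. Numerical estimates of the true threshold are near $0.109$.

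## VII. Outlook

For the abelian protocols considered here, a lower bound on a clean correlator is also a lower bound for inference. No geometric input is needed. Several questions remain open.

*The exact critical threshold.* We have not shown that $\Gamma_c=J_c/2$ for the nearest-neighbor model. By Theorem 1(c), a better universal constant cannot close the gap. Inequality (11) suggests approaching the problem from the weak-measurement side.

*Non-abelian groups.* We have only the upper bound (10). A matching lower bound would make low-noise synchronization equivalent to low-temperature order for every compact group and every graph.

*Mismatched inference.* Our results concern the Bayes-optimal posterior. In particular, Theorem 5 does not cover temperatures off the Nishimori line, and it does not determine the exponent.

*Two-replica proxies.* Clean two-replica models are often used as stand-ins for decoding transitions [24]. Corollary 6 shows that such a model, at a shifted coupling, certifies decodability. It would be useful to know whether something similar holds for coherent errors.
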